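\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{A Counting Proof for Online Conformal Prediction\\
with Semi-Bandit Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A conformal predictor answers each query with a set of labels that is likely to
include the correct one. Ge, Bastani, and Bastani showed that such a predictor
can be calibrated on an i.i.d.\ stream even when labels outside the predicted
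set stay hidden: their algorithm has regret $\mathcal{O}(\sqrt{T\log T})$ and,
with high probability, never undercovers. We give a short elementary proof of
their theorem. A deterministic identity describes the algorithm's threshold by
counts of uncensored scores. Coverage then follows from a binomial tail bound at
a single point, and the regret bound follows from the symmetry of ranks. No
uniform convergence is needed. The proof also halves the leading constant and
the failure probability, and removes the dependence on a bound for the loss.
\end{abstract}

\section{Introduction}

Conformal prediction \citep{vovk2005} expresses the uncertainty of a model by
returning every label whose score clears a threshold. The threshold is
calibrated on labeled examples so that the correct label is returned with a
prescribed probability $\alpha$. In an interactive system, these examples may
come from the predictor's own users. A person shown a list of search results can
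point to the right one if it is listed, but otherwise can only report a failure.
Under this \emph{semi-bandit feedback}, the current threshold censors the data
from which later thresholds are learned.

\citet{ge2025} introduced this problem and solved it with the Semi-bandit
Prediction Set (SPS) algorithm. Their main theorem says that SPS has regret
$\mathcal{O}(\sqrt{T\log T})$ over $T$ steps, and that with high probability its
threshold $\tau_t$ never exceeds the optimal threshold $\tau^*$. Their proof
controls a truncated empirical distribution function at all points
simultaneously, so that it can be evaluated at the random point $\tau_t$.

We show that this uniform control is unnecessary. Only two comparisons matter.
The first is between $\tau_t$ and the fixed number $\tau^*$, and it concerns a
sequence of coin flips. The second is between $\tau_t$ and the next score $s_t$.
As long as $\tau_t\le\tau^*$, regret comes only from missing the true label too
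rarely. But SPS must miss whenever $s_t$ has low rank among $s_1,\dots,s_t$, and
symmetry gives a lower bound on the probability of that event.

\textbf{Contributions.}
We prove the theorem of \citet{ge2025}, for the same algorithm and with better
constants, from one deterministic lemma. The only outside result we use is
Hoeffding's bound for a binomial variable, whose short proof is recalled in
Appendix~\ref{appx:hoeffding}. The score distribution may have atoms.

\textbf{Related work.}
The only earlier proof we know is the original one. It has three lemmas: uniform
convergence of the truncated empirical distribution function, an induction
showing $\tau_t\le\tau^*$ on the resulting good event, and a two-sided estimate
of the confidence band at $\tau_t$ by a case analysis on order statistics. The
regret is then decomposed conditionally on the good event. The first lemma rests
on the Dvoretzky--Kiefer--Wolfowitz (DKW) inequality with the sharp constant of
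\citet{massart1990}; see \citet{reeve2024} for a recent proof of that inequality
by reverse martingales. Our argument needs neither DKW, nor the truncated
population distribution, nor the two-sided estimate, nor conditioning on a good
event. Later work treats other models with other algorithms: \citet{yang2026}
allow adversarial data, and \citet{gollapudi2026} allow feedback that never
reveals the label.

The ingredients we combine are known. \citet{ge2025} observe, in the proof of
their Lemma~4.1, that censoring leaves the empirical distribution function
unchanged above the current threshold; the same property of quantiles underlies
censored quantile regression \citep{powell1986}. Our Lemma~\ref{lemma:count}
turns this observation into an exact description of SPS on every sample path.
Bounding a fixed quantile over time through binomial counts goes back to
\citet{darling1967}; see also \citet{howard2022}. The rank argument is the
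standard one behind tolerance limits \citep{wilks1941} and the validity of
conformal prediction \citep{vovk2005}. There it shows that prediction sets cover
often enough. We use it in the opposite direction, to show that the sets of SPS
do not cover too often, and this is what replaces DKW in the regret bound.

\section{Problem Formulation}

We use the model of \citet{ge2025}. Fix a horizon $T\ge1$, a scoring function
$f:\mathcal{X}\times\mathcal{Y}\to\RR$, and a coverage rate $\alpha\in[0,1)$.
Write $p=1-\alpha$ and $[T]=\{1,\dots,T\}$; logarithms are natural. The examples
$(x_t,y_t^*)$ are i.i.d., so the scores $s_t=f(x_t,y_t^*)$ are i.i.d.\ as well.
Let $G^*(\tau)=\PP[s_1\le\tau]$ for $\tau\in[-\infty,\infty]$.

On step $t$, the learner uses its earlier feedback to pick a threshold $\tau_t$,
and outputs
\[
C_t=\{y\in\mathcal{Y}\mid f(x_t,y)>\tau_t\}.
\]
It is told $y_t^*$ when $y_t^*\in C_t$, and is otherwise told only that it
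missed. In both cases it can compute the censored score
$z_t=\max\{s_t,\tau_t\}$. A threshold $\tau$ misses with probability
$G^*(\tau)$, and the benchmark is
\[
\tau^*=\sup\{\tau\in\RR\mid G^*(\tau)\le p\}.
\]
The learner should keep $\tau_t\le\tau^*$ throughout. For a given loss $\phi$,
it should also have small regret
\[
R_T=\sum_{t=1}^T\EE[\phi(\tau_t)-\phi(\tau^*)].
\]
We keep two of the three original assumptions.

\begin{assumption}
\label{assump:lipschitz}
There is a $K$-Lipschitz function $\psi$ on $[0,1]$ with $\phi=\psi\circ G^*$.
\end{assumption}

\begin{assumption}
\label{assump:exact}
The benchmark meets the target exactly: $G^*(\tau^*)=p$.
\end{assumption}

Together, they bound the excess loss of $\tau$ by $K|p-G^*(\tau)|$, so the task
is to keep the probability of a miss close to $p$. The third original
assumption, $\phi_{max}=\|\phi\|_\infty<\infty$, plays no role below.

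\section{Algorithm}

Algorithm~\ref{alg:sps} is SPS. After step $t$, it raises all recorded scores to
at least $\tau_t$ and forms their empirical distribution function, to which it
adds a safety margin:
\begin{equation}
\label{eqn:ecdf}
G_t(u)=\frac1t\sum_{i=1}^t\one(\max\{\tau_t,z_i\}\le u),
\qquad
\epsilon_t=\sqrt{\frac{\log T}{t}}.
\end{equation}
This is the original margin $\sqrt{\log(2/\delta)/(2t)}$ with the original
choice $\delta=2/T^2$. As in the analysis of \citet{ge2025}, the threshold
computed at the end of step $t$ is called $\tau_{t+1}$. We take
$\sup\varnothing=-\infty$.

\begin{algorithm}[ht]
\caption{Semi-bandit Prediction Set \citep{ge2025}}
\label{alg:sps}
\begin{algorithmic}
\STATE $\tau_1\leftarrow-\infty$
\FOR{$t=1,\dots,T$}
\STATE Output $C_t$ and record $z_t=\max\{s_t,\tau_t\}$
\STATE $q_t\leftarrow\sup\{u\in\RR\mid G_t(u)+\epsilon_t\le p\}$, with $G_t$ and
$\epsilon_t$ as in \eqref{eqn:ecdf}
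\STATE $\tau_{t+1}\leftarrow\max\{\tau_t,q_t\}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

We prove the following regret and coverage guarantees.

\begin{restatable}{theorem}{thmMain}
\label{thm:main}
Under Assumptions~\ref{assump:lipschitz} and~\ref{assump:exact}, the thresholds
of Algorithm~\ref{alg:sps} obey
\[
R_T\le\sum_{t=1}^T\EE|\phi(\tau_t)-\phi(\tau^*)|
\le K\left(2\log T+2\sqrt{T\log T}+1\right)
\]
and $\PP[\tau_t\le\tau^*\text{ for all }t\in[T]]\ge1-1/T$.
\end{restatable}

This implies Theorem~3.1 of \citet{ge2025}, which states the regret bound
$K(2\log T+4\sqrt{T\log T}+1)+4\phi_{max}$ and the probability
$1-2/T$.\footnote{The last step of the original proof sums
$4K\sqrt{(\log T)/t}$ over $t\in[T]$. That sum is asymptotic to
$8K\sqrt{T\log T}$, so the step as printed gives the constant $8$.
Theorem~\ref{thm:main} confirms that the stated constant $4$ is valid.}

\section{Proof of Theorem~\ref{thm:main}}

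For $j\ge0$, define a count of \emph{uncensored} scores and a quota for it:
\[
N_j(\tau)=\#\{i\in[j]\mid s_i\le\tau\},
\qquad
m_j=pj-\sqrt{j\log T}.
\]
Our only lemma says that SPS stays at or below $\tau$ exactly as long as the
count exceeds its quota. It holds for every sequence of scores.

\begin{lemma}
\label{lemma:count}
For all $t\in[T]$ and $\tau\in\RR$,
\[
\tau_t\le\tau
\quad\Longleftrightarrow\quad
N_j(\tau)>m_j\ \text{ for all }1\le j<t.
\]
\end{lemma}

\begin{proof}
By the update rule, $\tau_{j+1}\le\tau$ if and only if $\tau_j\le\tau$ and
$q_j\le\tau$. The step function $G_j$ is nondecreasing, and is constant on
$[\tau,\tau+h)$ for some $h>0$. Hence $q_j\le\tau$ is equivalent to
$G_j(\tau)+\epsilon_j>p$, that is, to $jG_j(\tau)>m_j$. Thresholds never
decrease, so $\max\{\tau_j,z_i\}=\max\{\tau_j,s_i\}$ for $i\le j$, and therefore
$jG_j(\tau)=N_j(\tau)$ whenever $\tau_j\le\tau$. We have shown that
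$\tau_{j+1}\le\tau$ if and only if $\tau_j\le\tau$ and $N_j(\tau)>m_j$. Iterate
this down to $\tau_1=-\infty$.
\end{proof}

To obtain the theorem, we apply the lemma once at $\tau^*$ and once just below
$s_t$.

\thmMain*

\begin{proof}
Fix $t\in[T]$.

\emph{Coverage.}
Hoeffding's inequality \citep{hoeffding1963} states that
\begin{equation}
\label{eqn:hoeffding}
\PP[B\le pj-a]\le e^{-2a^2/j}
\qquad\text{for }B\sim\mathrm{Binomial}(j,p),\ j\ge1,\ a\ge0.
\end{equation}
By Assumption~\ref{assump:exact}, $N_j(\tau^*)\sim\mathrm{Binomial}(j,p)$.
Lemma~\ref{lemma:count} and \eqref{eqn:hoeffding} with $a=\sqrt{j\log T}$ give
\begin{equation}
\label{eqn:safe}
\PP[\tau_t>\tau^*]\le\sum_{j=1}^{t-1}\PP[N_j(\tau^*)\le m_j]\le\frac{t-1}{T^2}.
\end{equation}
(If $\alpha=0$, then $\tau^*=\infty$ and the left side is zero.) Since $\tau_T$
is the largest of $\tau_1,\dots,\tau_T$, the case $t=T$ proves the second
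assertion.

\emph{Ranks.}
For $i\in[t]$, let $r_i=\#\{k\in[t]\mid s_k<s_i\}$, and put $m=m_{t-1}<t$. If
$s_t>\tau_t$, then Lemma~\ref{lemma:count} at any real $\tau\in[\tau_t,s_t)$
gives $r_t\ge N_{t-1}(\tau)\ge m$ (for $t=1$, all three are zero). Thus $r_t<m$
forces $s_t\le\tau_t$.

At least $m$ indices $i$ have $r_i<m$: this is trivial if $m\le0$, and otherwise
the first $\lceil m\rceil$ scores in increasing order qualify, however ties are
broken. By symmetry, $r_1,\dots,r_t$ have the same distribution, so
$t\,\PP[r_t<m]\ge m$. Since $s_t$ is independent of $\tau_t$,
\begin{equation}
\label{eqn:rank}
\EE[G^*(\tau_t)]=\PP[s_t\le\tau_t]\ge\PP[r_t<m]\ge\frac{m_{t-1}}{t}
\ge p-\frac1t-\sqrt{\frac{\log T}{t}}.
\end{equation}

\emph{Regret.}
The gap $\Delta_t=p-G^*(\tau_t)$ is at least $-1$, and it is nonnegative when
$\tau_t\le\tau^*$. Hence $|\Delta_t|\le\Delta_t+2\cdot\one(\tau_t>\tau^*)$. The
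two assumptions, together with \eqref{eqn:safe} and \eqref{eqn:rank}, now yield
\[
\EE|\phi(\tau_t)-\phi(\tau^*)|
\le K\,\EE|\Delta_t|
\le K\left(\frac1t+\sqrt{\frac{\log T}{t}}+\frac{2(t-1)}{T^2}\right).
\]
Over $t\in[T]$, the three terms in parentheses sum to at most $1+\log T$,
$2\sqrt{T\log T}$, and $1-1/T\le\log T$, respectively. This proves the first
assertion.
\end{proof}

\section{Conclusion}

We have reproved the guarantees of SPS without uniform convergence. Its
thresholds are determined by counts of uncensored scores, so semi-bandit
feedback leaves the analysis before any probability enters. What remains is one
binomial tail bound and the rank argument on which conformal prediction itself
is built.

\section*{Impact Statement}

This note concerns the analysis of an existing algorithm and does not change its
behavior. As in the original work, the guarantees apply only to i.i.d.\ data.

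\appendix

\section{The Binomial Tail Bound}
\label{appx:hoeffding}

For completeness, here is the standard proof of \eqref{eqn:hoeffding}, due to
\citet{hoeffding1963}. Let $g(\lambda)=\lambda p+\log(1-p+pe^{-\lambda})$, so
that $\EE[e^{\lambda(pj-B)}]=e^{jg(\lambda)}$. We have $g(0)=g'(0)=0$ and
$g''(\lambda)=w(1-w)\le1/4$, where $w=pe^{-\lambda}/(1-p+pe^{-\lambda})$. Hence
$g(\lambda)\le\lambda^2/8$. Markov's inequality with $\lambda=4a/j$ gives
\[
\PP[B\le pj-a]\le e^{-\lambda a+j\lambda^2/8}=e^{-2a^2/j}.
\]

\end{document}
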